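# Causally Learned Interference and the Capacity of a Cognitive Channel with a Random Primary Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a link whose interference is a codeword from an i.i.d. random codebook. Both ends know the codebook, but the transmitter can learn the codeword only by listening, strictly causally, through noise. The noises at the two ends are independent, and there is no feedback. For every finite-alphabet memoryless channel of this kind, including half-duplex channels with adaptive listening, we prove a single-letter capacity formula with a strong converse. The converse covers all codes tailored to the interfering codebook. We then turn to the real Gaussian cognitive interference channel in which the primary pair operates below its own capacity, with an i.i.d. Gaussian codebook and a fixed correlation decoder. We find the secondary capacity for arbitrary cross gains, both for a full-duplex radio and for one that first listens and then transmits. We also give conditions under which listening followed by dirty paper coding (DPC) is optimal among all causal schemes.

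## I. INTRODUCTION

Consider a secondary transmitter, node $C$, and its receiver, node $D$, which share a band with a primary transmitter, node $A$. In slot $i$, nodes $D$ and $C$ observe

$$Y_i=X_i+\sqrt Q\,S_i+Z_{0,i},\qquad M_i=\sqrt\gamma\,S_i+Z_{1,i},\tag{1}$$

respectively. The noises are independent $\mathcal N(0,1)$ variables. The sequence $\mathbf S$ is one of $e^{nR}$ codewords with i.i.d. $\mathcal N(0,1)$ entries. The input has power $P$, and $X_i$ may depend on the message, the primary codebook and $M^{i-1}$. Rates are in nats, and $C(x)=\frac12\log(1+x)$.

Treating the interference as noise gives the rate $C(P/(1+Q))$. If node $C$ knew $\mathbf S$ in advance, DPC would give $C(P)$ [2]. Peng and Rajan [1] asked how much of this gap a causal radio can close. They proposed that node $C$ listen for part of the block, estimate the codeword, and precode against the estimate.

We determine the capacity. Node $C$ can decode after a fraction $\tau=\min\{1,R/C(\gamma)\}$ of the block, and it loses nothing by ignoring its observations until then. Afterwards it should either precode against the codeword or help node $D$ decode it.

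The difficulty lies in the converse. For i.i.d. interference, one argues that $S_i$ is independent of everything the two nodes have seen. This fails for a codeword, which the pooled observations can identify well before either node can alone. Moreover, node $C$ can forward any function of its observations, designed for the particular codebook. We prove that if the secondary rate is too high for joint decoding, then every successful code also works against i.i.d. interference that is revealed to node $C$ at its decoding time.

Section II treats finite alphabets. Section III treats the Gaussian channel and adds a primary receiver, node $B$, that must be protected. Throughout, there is one i.i.d. primary codebook, the noises are independent, and there is no feedback. Structured primary codes are not covered.

## II. CODING AGAINST A CAUSALLY LEARNED CODEWORD

### A. System Model

All alphabets in this section are finite. Fix $R>0$ and a positive pmf $p(s)$. The primary codebook consists of $K=\lceil e^{nR}\rceil$ words $\mathbf s(1),\dots,\mathbf s(K)$ with i.i.d. entries of law $p(s)$. The interference $\mathbf S$ is a uniformly chosen word. The channel is memoryless, with

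$$p(y,m\mid x,s)=p(y\mid x,s)\,p(m\mid x,s).\tag{2}$$

Since the observation may depend on the input, (2) includes self-interference and half-duplex operation. We write $p(y|x)$ and $p(m|x)$ for the averages over $p(s)$.

The message $W$ is uniform on $\lceil e^{nr}\rceil$ values and independent of $\mathbf S$. A code consists of maps $X_i=f_i(W,M^{i-1})$ and disjoint decoding sets $\mathcal D_w\subseteq\mathcal Y^n$. It may depend on the primary codebook in any way. Randomized codes are mixtures of these and do no better.

We say that the *capacity* is $R^*$ if the best success probability tends to $1$ for every $r<R^*$ and to $0$ for every $r>R^*$. Both limits are in probability over the primary codebook. This definition includes the strong converse.

### B. Related Work

Noncausally known i.i.d. interference was treated by Gel'fand and Pinsker [3] and by Costa [2]. The cognitive radio channel of [4], [5] gives the primary message to the secondary transmitter in advance. Those papers also discuss acquiring it during a listening phase, and [5] requires that the primary pair remain unmodified.

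Marić, Goldsmith, Kramer and Shamai [6, Lemma 1] showed that a transmitter that knows an interfering codeword can choose between precoding and superposition coding. Marić, Liu and Goldsmith [7] formulated the capacity problem for a random interfering codebook, including causal learning through noise. We know of no published matching converse for the causal problem. Our coding schemes combine ideas from [1] and [4]–[7]. The contribution is the converse.

Optimal decoding is known when all users employ random codes [8], whereas our secondary code is arbitrary. An undecodable random codeword looks i.i.d. to a single observer [9], and knowing the codebook does not help to compress the observation losslessly [10]. Closest in spirit is the result of Dey, Jaggi and Langberg [11] that a jammer with a sufficiently noisy view of a codeword is effectively blind.

Lemma 1 below uses Maurey's sampling method [12] and resembles transference arguments for sparse random sets [13]. The last step of the converse uses the change-of-measure method of [14].

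### C. Channel Capacity

A *design* consists of $\tau\in[0,1]$, a pmf $p_1(x)$, and a conditional pmf $p_2(u,x|s)$ with $|\mathcal U|\le|\mathcal X||\mathcal S|+1$. Let $I_1$ and $I_2$ denote mutual information when (2) is driven by $p(s)p_1(x)$ and $p(s)p_2(u,x|s)$, respectively. With $\bar\tau=1-\tau$, put

$$
\begin{aligned}
R_{\rm p}&=\tau I_1(X;Y)+\bar\tau\,[I_2(U;Y)-I_2(U;S)],\\
R_{\rm c}&=\tau I_1(X;Y|S)+\bar\tau I_2(X;Y|S),\\
R_{\rm s}&=\tau I_1(X,S;Y)+\bar\tau I_2(X,S;Y).
\end{aligned}
$$

**Theorem 1.** *The capacity of the channel of Section II-A is*

$$R^*=\max\ \max\big\{R_{\rm p},\ \min\{R_{\rm c},\,R_{\rm s}-R\}\big\},\tag{3}$$

*where the outer maximum is over designs satisfying*

$$\tau=1\quad\text{or}\quad\tau I_1(S;M|X)\ge R.\tag{4}$$

*Remark:* Condition (4) says that the second phase, if there is one, begins only when the transmitter can decode. The rate $R_{\rm p}$ comes from precoding, and the other term comes from joint decoding. The input law $p_1$ determines both the rate of the first phase and how quickly that phase can end.

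The converse rests on the following lemma. In its application, $a$ is what the transmitter has sent and heard in the first phase, and $z$ is its remaining input. The measure $\mu$ describes an encoder, and $\nu$ describes a decoding set. Write $[x]_1=\min\{x,1\}$.

**Lemma 1.** *Fix $0<\epsilon<R$, and put $\Gamma=e^{n(R-\epsilon)}$ and $\alpha=e^{-n\epsilon/5}$. Let $s,a,z,y$ range over sets of at most $e^{n^2}$ elements each. Fix functions $\lambda(s,a)$ and $\kappa(s,a,z,y)$ with values in $[0,\Gamma]$. For measures $\mu,\nu$ of mass at most one, define*

$$\psi_\nu(s,a)=\max_z\Big[\sum_y\nu(y)\kappa(s,a,z,y)\Big]_1,\qquad F_{\mu,\nu}(s)=\Big[\sum_a\mu(a)\lambda(s,a)\psi_\nu(s,a)\Big]_1 .$$

*Let $S,s(1),\dots,s(K)$ be i.i.d. For $n\ge n_0(\epsilon)$, with probability at least $1-2\exp(-e^{nR/2})$,*

$$\Big|\frac1K\sum_kF_{\mu,\nu}(s(k))-\mathbb EF_{\mu,\nu}(S)\Big|\le5\alpha\tag{5}$$

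*holds simultaneously for all $\nu$ and all $\mu$ with $\max_s\sum_a\mu(a)\lambda(s,a)\le1$.*

*Proof:* Let $L=\lceil12n^2\Gamma/\alpha^2\rceil$. Let $\bar\xi$ be the average of $L$ i.i.d. variables in $[0,\Gamma]$ with mean $\beta$. Then

$$\Pr\big(|[\bar\xi]_1-[\beta]_1|>\alpha\big)\le2e^{-L\alpha^2/(3\Gamma)}\le2e^{-4n^2}.\tag{6}$$

For $\beta\le1$ this is Bernstein's inequality, since each variance is at most $\Gamma$. For $\beta>1$, apply that case to the variables divided by $\beta$.

Fix $\mu$ and $\nu$, and put any missing mass on dummy points where $\lambda$ or $\kappa$ vanishes. Draw $L$ points from $\nu$. By (6) and a union bound over $(s,a,z)$, some resulting empirical measure $\nu'$ satisfies $|\psi_\nu-\psi_{\nu'}|\le\alpha$ everywhere. The condition on $\mu$ then gives $|F_{\mu,\nu}-F_{\mu,\nu'}|\le\alpha$.

Next draw $L$ points from $\mu$. By (6) and a union bound over $s$, some empirical measure $\mu'$ satisfies $|F_{\mu,\nu'}-F_{\mu',\nu'}|\le\alpha$ everywhere.

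Thus every $F_{\mu,\nu}$ is uniformly within $2\alpha$ of one of at most $e^{4n^2L}$ functions with values in $[0,1]$. This family does not depend on the points $s(k)$. By Hoeffding's inequality, the probability that some member's empirical mean deviates by more than $\alpha$ is at most $2\exp(4n^2L-2K\alpha^2)$. For large $n$ we have $4n^2L\le K\alpha^2$, and $K\alpha^2\ge e^{nR/2}$. This proves (5). ∎

*Proof of the converse of Theorem 1:* Fix $r$ and $0<\epsilon<R/2$. We apply Lemma 1 below to polynomially many pairs $(\lambda,\kappa)$, none of which depends on the code or the codebook. Call the codebook *good* if (5) holds for all of them. This has probability tending to one.

Suppose that, along a subsequence, there are good codebooks and rate-$r$ codes whose success probability is bounded away from zero. We show that

$$r\le\max\{R_{\rm p},\min\{R_{\rm c},R_{\rm s}-R\}\}+2\epsilon\tag{7}$$

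for a design satisfying (4) with $R-2\epsilon$ in place of $R$. Designs form a compact set. Hence, if $r>R^*$, this is impossible for small $\epsilon$.

**1) A stopping time.** Let $T$ be the first $t$ with

$$\sum_{i\le t}I(S;M|X=x_i)\ge n(R-2\epsilon),$$

where each term is a single-letter quantity under $p(s)$. Put $T=n$ if there is no such $t$. The first $T$ slots form phase 1, and $a=(x^T,m^T)$ is the *record*.

For message $w$, put $\mu_w(a)=\prod_{i\le T}p(m_i|x_i)$ on the records consistent with the encoder. This is a pmf, namely the law of the record under i.i.d. interference. For any fixed $\mathbf s$,

$$\Pr(a\mid w,\mathbf s)=\mu_w(a)\,\ell(\mathbf s,a),\qquad\ell(\mathbf s,a)=\prod_{i\le T}\frac{p(m_i|x_i,s_i)}{p(m_i|x_i)}.\tag{8}$$

The function $\ell$ does not depend on the code.

**2) Typicality.** Let $N(\cdot)$ count occurrences in phase 1. Call $(\mathbf s,a)$ *typical* if

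$$|N(x,s,m)-N(x)p(s)p(m|x,s)|\le n^{2/3}\quad\text{for all }x,s,m,$$

and each letter $s$ occurs in all of $\mathbf s$ within $n^{2/3}$ of $np(s)$ times.

Under i.i.d. interference, the displayed differences are stopped martingales with bounded increments. Typicality therefore has probability $1-O(n^{-1/3})$ for every encoder. On typical pairs, $\log\ell\le n(R-2\epsilon)+O(n^{2/3})$. Hence

$$\lambda=\ell\cdot\mathbf 1\{\text{typical}\}\le\Gamma$$

for large $n$. By (8), each $\mu_w$ meets the condition of Lemma 1. The lemma with $\kappa\equiv1$ shows that typicality also has probability $1-o(1)$ under a good codebook.

By (2), $\mathbf Y$ has law $\prod_i p(y_i|x_i,s_i)$ given $(W,\mathbf S,\mathbf M)$. So, with probability $1-o(1)$, the counts of $(x,s,y)$ in each phase are within $n^{2/3}$ of their conditional means.

Define the *class* of an outcome to be $T$ together with the joint types of $(x,s,y)$ in the two phases. There are at most $n^{c-1}$ classes, for a constant $c$. Put $\delta=n^{-c}$. For large $n$, some class $\theta$ with such counts makes the event

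$$\mathcal E=\{\text{correct decoding},\ (\mathbf S,a)\text{ typical},\ \text{class }\theta\}$$

have probability at least $3\delta$. Let $t$ be its value of $T$.

Pass to a subsequence on which $t/n$ and the types converge. By typicality, the limits define $\tau$, $p_1(x)$ and $p_2(x|s)$. If $\tau=1$, choose $p_2$ arbitrarily. The definition of $T$ gives (4) with $R-2\epsilon$.

**3) The bound $r\le R_{\rm c}$.** Let $q(\mathbf y)$ be the product law that uses, in each phase, the output type specified by $\theta$. Define $q'(\mathbf y|\mathbf s)$ in the same way from the conditional types of $y$ given $s$. On the class $\theta$,

$$\frac{p(\mathbf y|\mathbf x,\mathbf s)}{q(\mathbf y)}=e^{nR_{\rm s}+o(n)},\qquad\frac{p(\mathbf y|\mathbf x,\mathbf s)}{q'(\mathbf y|\mathbf s)}=e^{nR_{\rm c}+o(n)}.\tag{9}$$

Since $\sum_wq'(\mathcal D_w|\mathbf s)\le1$, we get $3\delta\le e^{n(R_{\rm c}-r)+o(n)}$. Hence $r\le R_{\rm c}$. If also $r\le R_{\rm s}-R+2\epsilon$, then (7) holds. From now on, assume that

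$$R_{\rm s}-r<R-2\epsilon.\tag{10}$$

**4) Replacing the codebook by i.i.d. interference.** At most a fraction $\delta$ of the messages have $q(\mathcal D_w)>e^{-nr}/\delta$. For every other message,

$$\nu_w(\mathbf y)=\delta e^{nr}q(\mathbf y)\mathbf 1\{\mathbf y\in\mathcal D_w\}$$

has mass at most one. For $z\in\mathcal X^{n-t}$ and $\mathbf x=(x^t,z)$, define

$$\kappa(\mathbf s,a,z,\mathbf y)=\min\Big\{\Gamma,\ \frac{e^{-nr}\,p(\mathbf y|\mathbf x,\mathbf s)}{\delta\,q(\mathbf y)}\Big\}\tag{11}$$

on the class $\theta$, and $\kappa=0$ elsewhere. There is one such function per class. By (9) and (10), the cap $\Gamma$ is inactive for large $n$. Therefore

$$\sum_{\mathbf y}\nu_w(\mathbf y)\kappa(\mathbf s,a,z,\mathbf y)=\Pr(\mathbf Y\in\mathcal D_w,\ \text{class }\theta\mid\mathbf x,\mathbf s).$$

Consider an *informed encoder* that follows the given code for $t$ slots. It is then told $\mathbf S$, and it sends the $z$ that maximizes this probability. Its probability of $\mathcal E$ given $(w,\mathbf s)$ is exactly $F_{\mu_w,\nu_w}(\mathbf s)$, which is at least that of the original encoder.

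Apply (5) to each retained message and average. Against **i.i.d.** interference, and with the same decoding sets, the informed encoder has

$$\Pr(\mathcal E)\ge3\delta-\delta-5\alpha\ge\delta.\tag{12}$$

**5) The bound $r\le R_{\rm p}$.** Condition this i.i.d. system on $\mathcal E$. All entropies in this step refer to the conditioned law. Put

$$\Sigma_i=S_{\max(i,t)+1}^n,\qquad U_i=(W,Y^{i-1},\Sigma_i),\qquad G_i=H(W,Y^i,\Sigma_i).$$

By (12) and typicality, every value of $(W,\Sigma_0)$ has probability at most $e^{-nr-(n-t)H(p)+o(n)}$. This bounds $G_0$ from below. Decoding is correct on $\mathcal E$, so $G_n\le\sum_iH(Y_i)$. The increment $G_i-G_{i-1}$ equals $H(Y_i|U_i)$ for $i\le t$, and $H(Y_i|U_i)-H(S_i|U_i)$ for $i>t$. Summing gives

$$nr\le\sum_{i\le t}I(U_i;Y_i)+\sum_{i>t}\big[I(U_i;Y_i)+H(S_i|U_i)-H(p)\big]+o(n).\tag{13}$$

It remains to restore the channel law. The conditioned law has divergence at most $c\log n$ from the unconditioned one. Expand this divergence in the following order: $W$, then $\Sigma_0$, then $(S_i,M_i,Y_i)$ for $i\le t$, then $Y_i$ for $i>t$. The variables preceding slot $i$ determine $(U_i,X_i)$, and also $S_i$ when $i>t$. By convexity,

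$$\sum_{i\le t}\mathbb E\,D\big(P_{Y_i|U_iX_i}\,\|\,p(\cdot|X_i)\big)+\sum_{i>t}\mathbb E\,D\big(P_{Y_i|U_iX_iS_i}\,\|\,p(\cdot|X_i,S_i)\big)\le c\log n.$$

A phase of length $o(n)$ contributes $o(n)$ to (13). In any other phase, choose a uniform slot and include its index in $U$. By Pinsker's inequality, its output can be coupled to a true channel output so that the two differ with probability $o(1)$. By Fano's inequality, this replacement changes $I(U;Y)$ by $o(1)$, whatever the alphabet of $U$.

In phase 1, data processing now gives $I(U;Y)\le I_1(X;Y)+o(1)$. In phase 2, the support lemma [15] reduces $U$ to $|\mathcal X||\mathcal S|+1$ values while preserving both the law of $(X,S)$ and $H(S|U)-H(Y|U)$. Taking a further convergent subsequence in (13) gives $r\le R_{\rm p}$. This proves (7). ∎

### D. Achievability of Capacity

Fix a design satisfying (4). If $\tau<1$, increase $\tau$ slightly so that the inequality in (4) is strict. Put $t=\lceil n\tau\rceil$.

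*Random codebook generation:*

1) For precoding, split the message in two. Use an ordinary random code with law $p_1$ in phase 1, and a Gel'fand–Pinsker code for $p_2$ in phase 2.

2) For joint decoding, draw $\mathbf x_1(w)$ i.i.d. from $p_1$. For each pair $(w,k)$, independently draw $\mathbf x_2(w,k)$ from $\prod_{i>t}p_2(x_i|s_i(k))$.

*Encoding:* The transmitter sends its phase-1 word. If $\tau<1$, it then finds the primary word that is jointly typical with $(x^t,m^t)$, and uses that word to form its phase-2 input.

*Decoding:* In the first scheme, the receiver decodes the phases separately. In the second, it looks for the unique $w$ such that, for some $k$, the input, the primary word and the output are jointly typical in both phases.

*Proof of achievability:* Average over all codebooks. By the packing lemma [15] and (4), the transmitter finds the primary word with probability tending to one. We may therefore analyze an encoder that is given the true word at time $t$.

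The first scheme then uses no other primary word, and the true word is i.i.d. It achieves every $r<R_{\rm p}$ by the channel coding theorem and [3].

In the second scheme, a wrong message passes the test with the true $k$ with probability about $e^{-nR_{\rm c}}$. With a given wrong $k$, it passes with probability about $e^{-nR_{\rm s}}$. By the packing lemma, the error vanishes if $r<R_{\rm c}$ and $r+R<R_{\rm s}$.

Markov's inequality turns these averages into convergence in probability over the primary codebook. This completes the proof of Theorem 1. ∎

### E. Special Cases

*Observation too weak for decoding:* If $R\ge\max_xI(S;M|X=x)$, then (4) forces $\tau=1$. The capacity is the same as with no observation. This holds even when the two nodes could decode the primary word by pooling what they hear.

*Half-duplex radio:* Suppose that $M$ is informative only when the input is a silent symbol $x_0$. The inequality in (4) becomes $\tau p_1(x_0)I(S;M|X=x_0)\ge R$. The listening slots may be scattered through phase 1, and their positions may carry information. Adapting them to past observations gives no further gain.

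*Coding across primary blocks:* Suppose that node $A$ reuses its codebook with independent messages, and that node $C$ codes over arbitrarily many blocks, as in [1]. Each block is one use of a memoryless channel whose input $\Pi$ is a causal strategy. Observations from earlier blocks do not increase the capacity of such a channel. The capacity per slot is thus $\max I(\Pi;\mathbf Y)/n$.

This also tends to $R^*$ in probability. Fano's inequality gives the lower bound. For the upper bound, let $\imath$ be the information density of $(\Pi,\mathbf Y)$, and fix $\eta>0$. Shannon's random coding bound [16] gives a one-block code of rate $R^*+\eta$ with success probability at least $\Pr(\imath>n(R^*+2\eta))-o(1)$. By Theorem 1, this probability tends to zero, uniformly in the law of $\Pi$.

Also $\Pr(\imath>n\log|\mathcal Y|+v)\le e^{-v}$, so $\mathbb E(\imath^+)^2=O(n^2)$. The Cauchy–Schwarz inequality now gives $\mathbb E\imath\le n(R^*+2\eta)+o(n)$.

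## III. APPLICATION TO THE GAUSSIAN COGNITIVE CHANNEL

Return to (1), with $P,Q,\gamma>0$ and the constraint $\|\mathbf X\|^2\le nP$. Node $B$ receives

$$Y_{B,i}=gS_i+bX_i+Z_{2,i},$$

where $g>0$, $b$ is real, and $Z_{2,i}$ is independent $\mathcal N(0,1)$ noise. We assume $0<R<C(g^2)$. Node $B$ outputs the primary word that makes the smallest angle with $\mathbf Y_B$. A code *succeeds* if nodes $B$ and $D$ both decode correctly, and capacity is defined as in Section II-A.

The network of [1] is the case

$$b=0,\qquad P=\frac{|h_{CD}|^2P_C}{N_D},\qquad Q=\frac{|h_{AD}|^2P_A}{N_D},\qquad\gamma=\frac{|h_{AC}|^2P_A}{N_C}.$$

A *full-duplex* radio uses $X_i=f_i(W,M^{i-1})$. A *listen-then-transmit* radio is silent for the first $d$ slots and then uses $X_i=f_i(W,M^d)$. The number $d$ is part of the code.

For $\tau\in(0,1]$, call $(P_1,P_2,u)$ *$\tau$-feasible* if $P_1,P_2\ge0$ and

$$\tau P_1+\bar\tau(P_2+u^2)\le P,\tag{14}$$

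$$g+b\bar\tau u\ge\sqrt{(e^{2R}-1)\big[1+b^2(\tau P_1+\bar\tau P_2+\tau\bar\tau u^2)\big]}.\tag{15}$$

Here $P_1$ and $P_2$ are the powers spent on the secondary message in the two phases. The amplitude $u$ is spent on relaying the primary word. Put

$$
\begin{aligned}
R_{\rm p}&=\tau C\big(P_1/(1+Q)\big)+\bar\tau C(P_2),\\
R_{\rm c}&=\tau C(P_1)+\bar\tau C(P_2),\\
R_{\rm s}&=\tau C(P_1+Q)+\bar\tau C\big(P_2+(\sqrt Q+u)^2\big).
\end{aligned}
$$

Let $\Phi(\tau)$ be the maximum of $\max\{R_{\rm p},\min\{R_{\rm c},R_{\rm s}-R\}\}$ over $\tau$-feasible triples.

**Theorem 2.** *In this network, let $\tau^*=\min\{1,R/C(\gamma)\}$.*

1. *The full-duplex capacity is $\Phi(\tau^*)$.*
2. *The listen-then-transmit capacity is the larger of $\Phi(1)$ and the maximum of $(1-\tau^*)C(P_2)$ over $\tau^*$-feasible triples with $P_1=0$.*

*Proof:* Steps 1–5 prove the converse, and Step 6 proves achievability. Subscripts $1$ and $2$ on $\mathbf x$ and $\mathbf s$ denote the phases, and $\phi_v$ is the $\mathcal N(0,v)$ density. As before, suppose that rate-$r$ codes succeed with probability bounded away from zero on a sequence of good codebooks.

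**1. Phases.** Fix $0<\epsilon<R/2$, and put $\tau_\epsilon=\min\{1,(R-2\epsilon)/C(\gamma)\}$. For a full-duplex code, take $t=\lfloor n\tau_\epsilon\rfloor$ and the record $(x^t,m^t)$. A listen-then-transmit code with $d\ge\lfloor n\tau_\epsilon\rfloor$ is such a code with $\mathbf x_1=0$. For smaller $d$, take $t=n$ and the record $(x^n,m^d)$.

In each case, let $\mu_w$ be the law of the record under i.i.d. interference. Then (8) holds, with $\ell$ equal to the product of $\phi_1(m_i-\sqrt\gamma s_i)/\phi_{1+\gamma}(m_i)$ over the recorded observations.

Call $(\mathbf s,a)$ typical if

$$\log\ell\le n(R-2\epsilon)+n^{2/3},\qquad|\langle\mathbf x_1,\mathbf s_1\rangle|\le n^{2/3},\qquad\|\mathbf m\|^2\le2(1+\gamma)n,$$

and each $\|\mathbf s_j\|^2$ is within $n^{2/3}$ of the length of phase $j$. Under i.i.d. interference, this has probability $1-o(1)$ uniformly over encoders. Indeed, $\sum_{i\le t}X_iS_i$ is a martingale of variance at most $nP$, and the other quantities are i.i.d. sums.

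Call a noise vector typical if, in each phase, its squared norm is within $n^{2/3}$ of the phase length and its inner products with $\mathbf x$ and $\mathbf s$ have magnitude at most $n^{2/3}$. The noises $\mathbf Z_0$ and $\mathbf Z_2$ are independent of $(\mathbf X,\mathbf S,\mathbf M)$. Given a typical pair $(\mathbf s,a)$, they are therefore typical with probability $1-o(1)$.

**2. Reduction to finite sets.** All typical vectors lie in a ball of radius $O(\sqrt n)$. Cover this ball by grid cubes of side $n^{-3}$, and represent everything outside by one symbol. Each of $\mathbf s,a,z,\mathbf y$ then has at most $e^{n^2}$ values.

On a tuple of cubes containing a typical point, define $\lambda$ as the infimum of $\ell$. On a tuple containing a point with typical $(\mathbf s,a)$, typical $\mathbf Z_0$, and the class defined below, define $\kappa$ as the infimum of (11). Set them to zero elsewhere. Replace $\mu_w$ and $\nu_w$ by their masses on the cubes.

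The log-likelihood ratios involved are quadratic, with bounded coefficients in their nonconstant terms. They vary by $O(n^{-2})$ on a tuple of cubes. Thus the discretization never overstates a probability, and it loses only a factor $1-O(n^{-2})$ on the events in question. Squared norms and inner products change by $o(1)$.

Lemma 1 therefore applies as in Section II-C. In particular, under a good codebook the typicality conditions hold, up to these negligible changes, with probability $1-o(1)$.

**3. Classes.** Define the class of an outcome by

$$u=\frac{\langle\mathbf x_2,\mathbf s_2\rangle}{\|\mathbf s_2\|^2},\qquad P_1=\frac{\|\mathbf x_1\|^2}{t},\qquad P_2=\frac{\|\mathbf x_2-u\mathbf s_2\|^2}{n-t},$$

each rounded up in turn to a multiple of $1/n$. If $t=n$, put $u=P_2=0$. On typical outcomes these numbers are bounded for fixed $\epsilon$. So there are polynomially many classes, even counting the choices of $d$.

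As before, some class has probability at least $3\delta=3n^{-c}$ jointly with success and typicality. Pass to a subsequence on which its parameters converge and $t/n\to\tau$. The limits satisfy (14).

Let $q$ be the centered Gaussian product law with variance $1+P_1+Q$ in phase 1 and $1+P_2+(\sqrt Q+u)^2$ in phase 2. Let $q'$ have marginals $\mathcal N(\sqrt Qs_i,1+P_1)$ in phase 1 and $\mathcal N((\sqrt Q+u)s_i,1+P_2)$ in phase 2. Expanding the squares gives (9) on typical outcomes of the class. Hence $r\le R_{\rm c}$.

**4. The primary receiver.** A spherical cap with cosine threshold $\rho\in(0,1)$ has measure $(1-\rho^2)^{n/2+o(n)}$. Put $\rho_R=\sqrt{1-e^{-2R}}$. For $\rho<\rho_R$, the probability that a fixed cap contains no codeword direction is doubly exponentially small.

Take a union bound over a $1/n$-net of the sphere. With probability tending to one, every direction has cosine at least $\rho_R-o(1)$ with some codeword. Include this property in the definition of a good codebook. Success at node $B$ then requires $\cos(\mathbf Y_B,\mathbf S)\ge\rho_R-o(1)$. On the chosen event, this cosine tends to

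$$\frac{g+b\bar\tau u}{\sqrt{(g+b\bar\tau u)^2+1+b^2(\tau P_1+\bar\tau P_2+\tau\bar\tau u^2)}}.\tag{16}$$

This gives (15).

**5. The precoding bound.** Suppose that (10) holds. Step 4 of Section II-C gives an informed encoder for i.i.d. interference, with energy $O(n)$. With probability at least $\delta$, node $D$ decodes correctly and

$$\|\mathbf X_1\|^2\le tP_1+o(n),\qquad\|\mathbf X_2-u\mathbf S_2\|^2\le(n-t)P_2+o(n).\tag{17}$$

Compare this system with an auxiliary one that uses the same encoder. For $i\le t$, draw $Y_i\sim\mathcal N(0,1+P_1+Q)$ independently of the past, and then draw $(S_i,M_i)$ from their true conditional law given $(X_i,Y_i)$. Draw $\mathbf S_2$ i.i.d. as before. For $i>t$, draw $Y_i\sim\mathcal N((\sqrt Q+u)S_i,1+P_2)$.

In the auxiliary system $\mathbf Y$ is independent of $W$, so decoding succeeds with probability at most $e^{-nr}$. The log-likelihood ratio of the true system to the auxiliary one is

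$$\sum_{i\le t}\log\frac{\phi_{1+Q}(Y_i-X_i)}{\phi_{1+P_1+Q}(Y_i)}+\sum_{i>t}\log\frac{\phi_1(Z_{0,i})}{\phi_{1+P_2}(X_i-uS_i+Z_{0,i})}.$$

Expand the squares. Apart from the energies in (17), the random terms are chi-square sums and martingales. The martingales have conditionally Gaussian increments and total variance $O(n)$, outside an event of exponentially small probability. So, on (17), the ratio is at most $nR_{\rm p}+o(n)$, except with probability $e^{-\Omega(n^{1/3})}$. Therefore

$$\delta\le e^{n(R_{\rm p}-r)+o(n)}+e^{-\Omega(n^{1/3})},$$

which gives $r\le R_{\rm p}$.

We have proved (7) for a feasible triple. For full duplex, $\tau=\tau_\epsilon$. For listen-then-transmit, either $\tau=1$, or $\tau=\tau_\epsilon$ and $P_1=0$. In the latter case $R_{\rm p}=R_{\rm c}=\bar\tau C(P_2)$.

Now let $\epsilon\to0$ and take convergent parameters. The only case in which they may be unbounded is $R=C(\gamma)$, where $\bar\tau\to0$. In that case (14) forces $\bar\tau u$ and all phase-2 rate terms to zero, and dropping the phase-2 power only relaxes (15). This proves both converses.

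**6. Achievability.** Take a feasible triple and scale it to $(\sigma^2P_1,\sigma^2P_2,\sigma u)$. The left side of (15) minus the right side is concave in $\sigma$. It is positive at $\sigma=0$ because $R<C(g^2)$. So (14) and (15) are strict for $\sigma<1$. If $\tau=\tau^*<1$, also increase $\tau$ slightly, so that $\tau C(\gamma)>R$.

Use the schemes of Section II-D with $X\sim\mathcal N(0,P_1)$ in phase 1. In phase 2, use $X=uS+X'$, where $X'\sim\mathcal N(0,P_2)$ is independent of $S$. The precoding scheme uses Costa's code against $(\sqrt Q+u)S$. Node $D$ then decodes at the stated rates. When $P_1=0$ or $\tau=1$, these are listen-then-transmit schemes.

In both schemes, the empirical second moments of $(X,S)$ converge to their nominal values. The energy constraint can thus be enforced by falling silent, at vanishing cost in error probability. Also, $\cos(\mathbf Y_B,\mathbf S)$ tends to (16), which exceeds $\rho_R$. When the encoder is given the true primary word, the other words are independent of $\mathbf Y_B$. The cap estimate and a union bound show that node $B$ decodes correctly. ∎

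For the network of [1], the theorem has the following consequences.

**Corollary 1.** *In Theorem 2, let $b=0$ and $\bar\tau=1-\tau^*$.*

1. *The full-duplex capacity equals $C(P)$ if and only if $R\le C(Q/(1+P))$.*
2. *Suppose that $\bar\tau>0$, $P\le\bar\tau Q$, and*
$$R+\bar\tau C(P/\bar\tau)\ge C\big(P+Q+2\sqrt{\bar\tau PQ}\big).$$
*Then both capacities equal $\bar\tau C(P/\bar\tau)$. Listening silently for a fraction $\tau^*$ of the block and then using DPC is optimal among all causal schemes.*
3. *If $R\ge C(\gamma)$, both capacities equal*
$$\max\big\{C(P/(1+Q)),\ \min\{C(P),\,C(P+Q)-R\}\big\}.$$

*Proof:* Since $\tau^*>0$, strict concavity gives $R_{\rm p}<C(P)$. It also shows that $R_{\rm c}=C(P)$ only with constant power $P$ and no relaying. In that case $R_{\rm s}-C(P)=C(Q/(1+P))$, which proves part 1.

For part 2, water-filling shows that $R_{\rm p}$ is maximized at $P_1=u=0$ when $P\le\bar\tau Q$. Concavity and $\bar\tau|u|\le\sqrt{\bar\tau P}$ give $R_{\rm s}\le C(P+Q+2\sqrt{\bar\tau PQ})$. So joint decoding does no better.

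Part 3 is the value of $\Phi(1)$. ∎

For $b=0$, coding across primary blocks with energy $nP$ per block gives the same limiting full-duplex capacity. The argument of Section II-E applies, with the bounds $\Pr(\imath>\|\mathbf Y\|^2/2+v)\le e^{-v}$ and $\mathbb E\|\mathbf Y\|^4=O(n^2)$ supplying the second moment.

Part 3 corrects one case of [1, Theorem 2]. Suppose that $R>C(\gamma)$ and $C(Q/(1+P))<R<C(Q)$. The rate stated there tends to $C(P)$ as $n$ grows, whereas the capacity is $C(P+Q)-R<C(P)$. The decoding exponent at node $D$ is evaluated in [1] without the interference caused by node $C$.

### A. Numerical Results

Take $b=0$, $P=2$, $\gamma=255$ and a primary rate of 2 bits, so that $\tau^*=1/2$. The table gives capacities in bits. The interference-free bound is $0.79$.

| $Q$ | 1 | 8 | 20 | 30 | 45 |
|---|---|---|---|---|---|
| No listening, $\Phi(1)$ | 0.50 | 0.14 | 0.26 | 0.52 | 0.79 |
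| Listen, then transmit | 0.58 | 0.58 | 0.58 | 0.58 | 0.79 |
| Full duplex | 0.65 | 0.58 | 0.58 | 0.63 | 0.79 |

At $Q=1$, a full-duplex radio should transmit while it listens and then switch to DPC. At $Q=8$ and $Q=20$, it should stay silent until it has decoded, so full duplex has no advantage. At $Q=30$, it should reinforce the interference, with $u\approx1.1$, so that node $D$ can decode it. At $Q=45$, node $D$ decodes the primary word unaided and listening is unnecessary.

## REFERENCES

[1] Y. Peng and D. Rajan, "Noisy DPC and application to a cognitive channel," arXiv:0901.2934, 2009.

[2] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[4] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

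[5] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] I. Marić, A. Goldsmith, G. Kramer, and S. Shamai, "On the capacity of interference channels with one cooperating transmitter," arXiv:0710.3375, 2007.

[7] I. Marić, N. Liu, and A. Goldsmith, "Encoding against an interferer's codebook," in *Proc. Allerton Conf.*, 2008.

[8] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[10] X. Wu and L.-L. Xie, "Asymptotic equipartition property of output when rate is above capacity," arXiv:0908.4445, 2009.

[11] B. K. Dey, S. Jaggi, and M. Langberg, "Sufficiently myopic adversaries are blind," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

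[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[13] D. Conlon and W. T. Gowers, "Combinatorial theorems in sparse random sets," *Ann. of Math.*, vol. 184, 2016.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[16] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, vol. 1, 1957.
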